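# Deletion-Robust Euclidean k-Center Coresets Below Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A deletion-robust coreset for $k$-center clustering is a subset of the data that still contains $k$ good centers after an adversary removes up to $z$ points. Li, Wang, and Mathioudakis (CIKM 2024) obtained approximation factor 4 with $O(kz)$ points and named factor 2 as the limit of improvement. We study the price of crossing this limit for Euclidean data of unbounded dimension, with centers chosen from the data and the factor measured against the post-deletion optimum. We show that every factor $\alpha<2$ requires $\Omega(kz\log z+\sqrt{k}\,z^{3/2})$ points. For fixed $k$ and $\sqrt{2+\sqrt3}<\alpha<2$, the optimal size is $\Theta(z^{3/2})$. For $k=1$, this is the first step of an infinite staircase: the optimal size is $\Theta(z^{3/2}),\Theta(z^{5/3}),\Theta(z^{7/4}),\ldots$ on consecutive explicit intervals of $\alpha$, and it reaches $\Theta(z^2)$ at $\alpha=\sqrt{2+\sqrt2}$. Finally, for every $k$, a size independent of the number of points and the dimension is attainable if and only if $\alpha>\sqrt2$. For each such $\alpha$, a size polynomial in $k$ and $z$ suffices.

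**CCS Concepts:** • Theory of computation → Facility location and clustering; Computational geometry.

**Keywords:** K-center Clustering, Deletion Robustness, Coreset, Lower Bounds

## 1 Introduction

The $k$-center problem asks for $k$ points of a data set $X$ that minimize the largest distance from a data point to its nearest selected point. In general metrics, factor 2 is achievable in polynomial time, and any smaller factor is NP-hard [8].

This paper concerns the deletion-robust version introduced by Li, Wang, and Mathioudakis [12], which is a game in two phases. First, an algorithm extracts a *coreset* $C\subseteq X$. Then an adversary deletes a set $D$ of up to $z$ points, and the centers must be chosen from $C\setminus D$. A white-box adversary sees $C$, while a gray-box adversary knows only the algorithm. Li et al. achieve factor 4 with $O(kz)$ points and ask how far these values can be pushed toward 2 and $O(k+z)$.

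The barrier of 2 deserves a closer look. NP-hardness says nothing about which coresets exist, and for fixed $k$ the surviving data can be clustered optimally in polynomial time. We therefore ask how many points must be kept to come within a factor $\alpha<2$ of that post-deletion optimum. In general metrics, one may have to keep all of them (Section 2). In Euclidean space, the answer depends on $\alpha$ through infinitely many phase transitions, already for one center.

**Related Work.** The closest work is [12], which takes its model from deletion-robust submodular maximization [13]. Fault-tolerant $k$-center [10] protects a fixed set of centers against failures. The recent fault-tolerant coresets of [15] protect weighted summaries for sum objectives against corruption. Peeling off $z+1$ disjoint summaries is a standard route to robustness [1, 3], which has been applied to $k$-center [9] and which we use in Theorem 4.5. Coresets for $k$-center with outliers reach factor $1+\varepsilon$, but their size is exponential in the dimension [6].

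The dimension-free coresets of Bădoiu, Har-Peled, and Indyk [4] allow centers anywhere in space. In our problem, the centers themselves must be stored and may be deleted. We borrow their branching on minimum enclosing balls, together with the $\sqrt2$ bound that such balls give for furthest neighbors [7]. Our greedy sequences are relatives of the scatter sequences of [2, 5], and the instance in Theorem 3.4 is a comatching in the sense of [11]. We know of no earlier dimension-free bound for deletion-robust $k$-center coresets below factor 2, and no earlier lower bound for them that is superlinear in $z$.

**Our Contributions.** Let $s_\alpha(k,z)$ be the worst-case size of a smallest coreset with factor $\alpha$, over Euclidean data of all dimensions. Section 2 defines explicit thresholds $2=\alpha_1>\alpha_2>\cdots$ that converge to $\alpha_\infty=\sqrt{2+\sqrt2}$. We prove the following for fixed $\alpha$.

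1. *Size $O(kz)$ is impossible below factor 2.* For all $k,z$ and $\alpha<2$, we have $s_\alpha(k,z)=\Omega(kz\log z+\sqrt k\,z^{3/2})$ (Theorems 3.2 and 3.3). This is tight for fixed $k$ when $\alpha>\sqrt{2+\sqrt3}$ (Theorem 4.5).
2. *The optimal size for one center is an infinite staircase.* If $\alpha_{L+1}<\alpha\le\alpha_L$ and $\alpha<2$, then $s_\alpha(1,z)=\Theta(z^{2-1/(L+1)})$ (Theorems 3.2 and 4.3). The lower bound holds for every $k$.
3. *The final limit is $\sqrt2$.* For $\alpha\le\sqrt2$, we have $s_\alpha(k,z)=\infty$ (Theorem 3.4). For $\alpha>\sqrt2$, it is polynomial in $k$ and $z$, and the degree in $z$ is bounded independently of $\alpha$ (Theorem 4.7).

The lower bounds are unconditional and hold against both adversaries. The upper bounds hold against the white-box adversary. They concern size only, and we make no claim about running time.

**Table 1: Growth of $s_\alpha(k,z)$ in $z$ for fixed $k$ and $\alpha$.**

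| Factor | Lower bound (every $k$) | Upper bound |
|---|---|---|
| $1.932\approx\sqrt{2+\sqrt3}<\alpha<2$ | $z^{3/2}$ | matching for every $k$ |
| $1.886\approx\alpha_2<\alpha<2$ | $z^{3/2}$ | matching for $k=1$ |
| $1.859\approx\alpha_3<\alpha\le\alpha_2$ | $z^{5/3}$ | matching for $k=1$ |
| $\alpha_{L+1}<\alpha\le\alpha_L$, $L\ge3$ | $z^{2-1/(L+1)}$ | matching for $k=1$ |
| $1.721\approx(2+\sqrt{10})/3<\alpha\le\alpha_\infty\approx1.848$ | $z^2$ | matching for $k=1$ |
| $\sqrt2<\alpha<\sqrt{(3+\sqrt3)/2}\approx1.538$ | $z^3$ | $z^{O(1)}$ for every $k$ |
| $\alpha\le\sqrt2$ | unbounded | none exists |

## 2 Preliminaries

Let $X$ be a finite multiset in a Euclidean space with distance $d$, let $k,z\ge1$ be integers, and let $\alpha\ge 1$. We write $B(x,r)$ for a closed ball in the ambient space and $d(x,S)=\min_{s\in S}d(x,s)$. A *deletion set* is a set $D\subsetneq X$ with $|D|\le z$. A *solution* for $D$ is a set $S\subseteq X\setminus D$ with $1\le|S|\le k$. Its cost is $\max_{x\in X\setminus D}d(x,S)$, and the least such cost is $\mathtt{OPT}_D$.

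**Definition 2.1.** A set $C\subseteq X$ is an *$(\alpha,z)$-robust coreset* if, for every deletion set $D$, it contains a solution for $D$ of cost at most $\alpha\cdot\mathtt{OPT}_D$. The supremum, over all $X$ in all dimensions, of the smallest size of such a set is $s_\alpha(k,z)$.

The formal definition in [12] compares with the optimum before deletion, while the experiments there use a baseline computed after deletion. Below factor 2, only the post-deletion benchmark is meaningful. For example, with $k=1$, deleting $0$ from $\{-1,0,1\}$ doubles the optimum, so even $C=X$ fails the other benchmark.

Some restriction on the metric is also needed. Let all distances be 1, except for distance 2 along a perfect matching, and let $k=z=1$. After a point is deleted, its partner is the only center of cost below 2. Hence every point must be stored.

**Thresholds.** Let $\alpha_\infty=\sqrt{2+\sqrt2}$. For $\alpha\in[\alpha_\infty,2]$, define $q_\ell=q_\ell(\alpha)$ by
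$$q_0=0,\qquad q_{\ell+1}=\varphi(\alpha,q_\ell),\qquad\text{where }\ \varphi(\alpha,q)=\alpha^2+1-2\sqrt{\alpha^2-q/2}.$$
Thus $q_1=(\alpha-1)^2$. Since $q_{\ell+1}-q_\ell/2=(\sqrt{\alpha^2-q_\ell/2}-1)^2$, we have
$$1+q_{\ell+1}+2\sqrt{q_{\ell+1}-q_\ell/2}=\alpha^2. \tag{1}$$

On $[\alpha_\infty,2]\times[0,2]$, the function $\varphi$ takes values in $(0,2)$, increases strictly in both arguments, and is a contraction in $q$. So $q_\ell(\alpha)$ increases strictly in $\ell$ and, for $\ell\ge1$, in $\alpha$. Moreover, $q_1(2)=1$, and $\varphi(\alpha_\infty,1)=1$ gives $q_\ell(\alpha_\infty)\uparrow1$. Hence for each $L\ge1$ there is a unique $\alpha_L\in(\alpha_\infty,2]$ with
$$q_L(\alpha_L)=1.$$
These thresholds decrease strictly. They converge to $\alpha_\infty$, because for $\alpha>\alpha_\infty$ we have $q_{\ell+1}(\alpha)\ge\varphi(\alpha,q_\ell(\alpha_\infty))\to\varphi(\alpha,1)>1$.

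**Euclidean Facts.** Let $F$ be a finite set with centroid $g$. Its *variance* $v$ is the mean of $d(c,g)^2$ over $c\in F$. For every point $x$,
$$\frac1{|F|}\sum_{c\in F}d(x,c)^2=d(x,g)^2+v. \tag{2}$$
In particular, $v\le r^2$ if $F$ lies in a ball of radius $r$. If $\bar q$ is the mean squared distance between distinct points of $F$, then
$$v=(1-1/|F|)\,\bar q/2. \tag{3}$$

For $x\in B(m,\sigma)\cap B(p,R)$ and $\lambda\in[0,1]$, expanding the square gives
$$d\big(x,(1-\lambda)m+\lambda p\big)^2\le(1-\lambda)\sigma^2+\lambda R^2-\lambda(1-\lambda)\,d(m,p)^2. \tag{4}$$
If $B(m,\sigma)$ is the minimum enclosing ball of a subset of $B(p,R)$, the right side of (4) is at least $\sigma^2$. Subtracting $\sigma^2$, dividing by $\lambda$, and letting $\lambda\to0$ then yields
$$d(m,p)^2+\sigma^2\le R^2. \tag{5}$$

## 3 Lower Bounds

Call $x\in X$ *critical* if, for some deletion set $D$, every solution of cost at most $\alpha\cdot\mathtt{OPT}_D$ contains $x$. All our lower bounds count critical points. A robust coreset contains all of them. A randomized coreset that succeeds with probability at least $1/2$ for each fixed $D$ contains at least half of them in expectation, so the bounds also hold against a gray-box adversary. Coinciding points are used only for convenience: the cost gaps below are strict, so they survive a small perturbation.

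**Gadgets.** An *$(N,w)$-gadget* for $\alpha$ consists of a set $K$ of $N$ *candidates*, of diameter at most 1, and a set $W$ of at most $w$ *witnesses*. For every ordered pair of distinct $o,c\in K$, some $y\in W$ must satisfy
$$d(y,o)\le1\quad\text{and}\quad d(y,c)>\alpha.$$
The adversary spends half of its budget on witnesses to single out a candidate, and the other half on copies of that candidate.

**Lemma 3.1.** *If an $(N,w)$-gadget for $\alpha$ exists, $1\le t\le k$, and $tw\le z/2$, then $s_\alpha(k,z)\ge tNz/2$.*

*Proof.* Discard unused witnesses, so that each witness is farther than $\alpha$ from some candidate. Replace each candidate by $\lfloor z/2\rfloor+1$ copies. Let $X$ consist of $t$ translates of this set and $k-t$ single points, with these $k$ groups more than $\alpha$ apart.

Fix a copy $x$ of a candidate $o$ in one group. Delete the other copies of $o$ in that group and all witnesses outside $B(x,1)$. This removes at most $z$ points and gives $\mathtt{OPT}_D\le1$. A solution of cost at most $\alpha$ has exactly one center in each group. In the group of $x$, any candidate $c\ne o$ is farther than $\alpha$ from a surviving witness. Any surviving witness is farther than $\alpha$ from a candidate other than $o$. So the center is $x$, and all copies of all candidates are critical. □

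A single point is a $(1,0)$-gadget. Hence $s_\alpha(k,z)\ge kz/2$ for every $\alpha$, which already excludes size $O(k+z)$. Below factor 2, there are larger gadgets.

**Theorem 3.2.** *For all $k$ and $z$, we have $s_\alpha(k,z)=\Omega\big(kz(1+z/k)^\theta\big)$, with a constant depending only on $\theta$, in each of the following cases:*

*(a) $\theta=L/(L+1)$, if $\alpha\le\alpha_L$ and $\alpha<2$;*

*(b) $\theta=1$, if $\alpha\le\alpha_\infty$;*

*(c) $\theta=2$, if $\alpha^2<(3+\sqrt3)/2$.*

*Proof.* Suppose that all points of a set $F$ have squared distance $p$ from a point $o$, and squared distance $v<p$ from their centroid $g$. The product $\langle o-g,c-g\rangle$ is constant over $c\in F$ and has mean zero, so it vanishes. Put $y(o,F)=o+(o-g)/\|o-g\|$. This point is at distance 1 from $o$, and for all $c\in F$,
$$d(y(o,F),c)^2=(1+\sqrt{p-v})^2+v=1+p+2\sqrt{p-v}. \tag{6}$$
We build a gadget for each integer $b\ge2$.

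(a) Let $p_\ell=q_\ell(\alpha_L)$, so that $0=p_0<p_1<\dots<p_L=1$. For a word $a\in[b]^L$, let $a^{(\ell)}$ be its prefix of length $L-\ell+1$. Using orthonormal vectors indexed by prefixes, let $K$ consist of the $b^L$ points
$$x_a=\sum_{\ell=1}^L\sqrt{(p_\ell-p_{\ell-1})/2}\;e_{a^{(\ell)}}.$$
An *$\ell$-block* is the set of points with a given prefix $a^{(\ell)}$. Thus 1-blocks are singletons, and $K$ is the only $(L+1)$-block. Distinct $\ell$-blocks within one $(\ell+1)$-block are *siblings*. Points in sibling $\ell$-blocks have squared distance $p_\ell$, so $K$ has diameter 1.

By symmetry, all points of an $\ell$-block have the same squared distance $v_\ell$ from its centroid. Here $v_1=0$, and (3) gives $v_\ell<p_{\ell-1}/2$ for $\ell\ge2$.

For each $o\in K$, each $\ell\in[L]$, and each sibling $F$ of the $\ell$-block of $o$, add $y(o,F)$ to $W$. Then $|W|\le Lb^{L+1}$, and every $c\ne o$ lies in one of these sets $F$. By (1) and (6), the distance from $y(o,F)$ to the points of $F$ exceeds $\alpha_L$ when $\ell\ge2$. It equals $1+\sqrt{p_1}=\alpha_L$ when $\ell=1$.

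For $L=1$ this suffices, since $\alpha<2=\alpha_1$. For $L\ge2$, increase $p_1$ slightly, keeping the other $p_\ell$ fixed. By continuity, all these distances then exceed $\alpha_L$. We obtain a $(b^L,Lb^{L+1})$-gadget.

(b) Let $K=\{e_i/\sqrt2:i\in[b]\}$ and $W=\{y(o,K\setminus\{o\}):o\in K\}$. Here $p=1$ and $v<1/2$, so (6) exceeds $2+\sqrt2$. This is a $(b,b)$-gadget.

(c) Take orthonormal vectors $e_1,\dots,e_b,f_1,\dots,f_b$ and let $\tau=(1+\sqrt3)/2$. The candidates are the points $(e_i+f_j)/2$, and the witnesses are the points $\tau e_i$ and $\tau f_j$. A witness has squared distance 1 from the candidates that use its vector, and $(3+\sqrt3)/2$ from the others. This is a $(b^2,2b)$-gadget.

In each case, apply Lemma 3.1 with $t=k$ and the largest $b$ for which $w\le z/(2k)$. If no $b\ge2$ qualifies, then $z/k$ is bounded and the $(1,0)$-gadget suffices. □

**Many Centers.** Theorem 3.2 gives only $\Omega(kz)$ when $k\ge z$, because the adversary pays for all $k$ groups. In the next instance, it pays only for one small neighborhood.

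**Theorem 3.3.** *For all $k,z$ and $\alpha<2$, we have $s_\alpha(k,z)=\Omega(kz\min\{\log k,z^{1/3}\})$ and $s_\alpha(k,z)=\Omega(kz\log z)$, with absolute constants.*

*Proof.* The second bound follows from the first when $k\ge\sqrt z$, and from Theorem 3.2(a) with $L=1$ otherwise. For the first, let $p$ be the largest integer with $4^p\le k$ and $p^3\le z/2$. We may assume $p\ge2$, as $s_\alpha(k,z)\ge kz/2$.

Consider the vectors in $\{0,2\}^{2p-1}$ with $p-1$ or $p$ nonzero coordinates, and join those at distance 2. This graph is bipartite and $p$-regular, has no 4-cycle, and has $\nu\le k$ vertices. Take $\lfloor k/\nu\rfloor$ distant translates of it, and add distant isolated vertices until there are $k+1+(p-1)^2$ vertices. The result has at least $kp/4$ edges. Let $X$ contain:

- every vertex;
- $\lfloor z/2\rfloor+1$ copies of the midpoint $c_e$ of every edge $e$;
- an *anchor* $2a-c_e$ of $a$, for every vertex $a$ and incident edge $e$.

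Comparing coordinates shows that a point of $X$ at distance less than 2 from $a$, or from an anchor of $a$, must be $a$, an anchor of $a$, or the midpoint of an edge at $a$. Moreover, $2a-c_e$ is at distance exactly 2 from $c_e$.

Fix an edge $uu'$ and a copy $x$ of its midpoint. Let $T$ consist of $u$ and its neighbors other than $u'$. Let $U$ be the set of vertices other than $u$ that are adjacent to $T\setminus\{u\}$. The graph is bipartite without 4-cycles, so $|U|=(p-1)^2$, and $uu'$ is the only edge inside $U^+=U\cup\{u,u'\}$.

Delete $U$, the anchors of all vertices in $U^+$, and all other copies of $x$. This removes at most $(p-1)^2+p((p-1)^2+2)+z/2\le p^3+z/2\le z$ points. The point $x$ and the $k-1$ vertices outside $U^+$ form a solution of cost 1.

Now take any solution of cost less than 2. Let a center that is a vertex or an anchor give weight 1 to its vertex. Let a center that is a midpoint give weight $1/2$ to each endpoint. Every surviving vertex receives at least $1/2$. Every vertex outside $U^+$ receives at least 1, since a single midpoint leaves the opposite anchor uncovered.

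The total weight is at most $k$. Hence $u$ and $u'$ receive exactly $1/2$ each, the vertices of $U$ receive 0, and all others receive exactly 1. The weight of $T$ is therefore not an integer, so some center is the midpoint of an edge leaving $T$. This edge does not end in $U$, so it is $uu'$. Thus $x$ is critical, and there are at least $kpz/8$ critical points. □

**One Deletion.** At factor $\sqrt2$, a single deletion can already force an arbitrarily large coreset.

**Theorem 3.4.** *For all $k,z$ and $\alpha\le\sqrt2$, we have $s_\alpha(k,z)=\infty$.*

*Proof.* Let $N\ge3$, $\kappa=1/(N-1)$, and $\lambda=1-\kappa$. Let $u_1,\dots,u_N$ be the unit vectors of a regular simplex, with pairwise inner products $-\kappa$. Let $X$ consist of the points $c_i=\lambda u_i$, the points $y_i=-u_i$, and $k-1$ distant isolated points. One center is then available for all $c_i$ and $y_i$.

Delete $y_i$. A center $c_j$ or $y_j$ with $j\ne i$ has cost at least $1+\lambda$. The center $c_i$ has squared cost $\max\{1+\lambda^2-2\lambda\kappa,\ 2\lambda^2(1+\kappa)\}$. This is less than $(1+\lambda)^2/2$, because
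$$(1+\lambda)^2-2(1+\lambda^2-2\lambda\kappa)=\kappa(4\lambda-\kappa)>0$$
and $4\lambda^2(1+\kappa)=4\lambda(1-\kappa^2)<(1+\lambda)^2$. So all $N$ points $c_i$ are critical. □

## 4 Algorithms

This section gives three constructions: one for a single center, one for fixed $k$, and one for all $\alpha>\sqrt2$. Each works at one distance scale. A *scenario* is a pair $(D,S)$, where $D$ is a deletion set and $S$ is a solution for $D$ of cost at most 1. A set *$\alpha$-handles* this scenario if it contains a solution for $D$ of cost at most $\alpha$.

**Lemma 4.1.** *Let $\sqrt2\le\alpha'<\alpha$. Suppose that every data set has a subset of at most $M$ points that $\alpha'$-handles all its scenarios. Then $s_\alpha(k,z)\le z+k(z+1)+M\lceil\log_{\alpha/\alpha'}10\rceil$.*

*Proof.* Let $r=\min_D\mathtt{OPT}_D$ be attained at $D^*$. Partition $X\setminus D^*$ into at most $k$ clusters of diameter at most $2r$. Let $C_0$ contain $D^*$ and $z+1$ points of each cluster, or the whole cluster if it is smaller. For every $D$, each point of $X\setminus D$ is within $2r$ of $C_0\setminus D$. If $\mathtt{OPT}_D\ge10r$, moving the optimal centers into $C_0\setminus D$ gives cost at most $1.2\,\mathtt{OPT}_D$.

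Otherwise, let $\xi=\alpha/\alpha'$. Then $r\xi^{i-1}\le\mathtt{OPT}_D\le r\xi^i$ for some $1\le i\le\lceil\log_\xi10\rceil$. For each $i$ in this range, add the subset given by the hypothesis with $r\xi^i$ as the unit of length. The appropriate subset contains a solution of cost at most $\alpha'r\xi^i\le\alpha\,\mathtt{OPT}_D$. □

All ranges of $\alpha$ below are open on the left, and $s_\alpha$ is nonincreasing in $\alpha$. So it suffices to $\alpha$-handle all scenarios for each $\alpha\le2$ in the range. We may assume that a scenario exists.

**Counting Candidates.** The next lemma is the converse of the construction in Theorem 3.2(a). It shows that one witness can exclude only a bounded number of clusters at each scale $q_\ell$.

**Lemma 4.2.** *Fix integers $L,h\ge1$ and reals $\alpha_\infty\le\beta<\alpha\le2$, and write $q_\ell=q_\ell(\beta)$. Suppose that points $o_1,\dots,o_N$ and a finite set $W$ satisfy:*

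*(i) for all $i<j$, some $y\in W$ has $d(y,o_j)\le1$ and $d(y,o_i)>\alpha$;*

*(ii) each $y\in W$ is within distance 1 of at most $h$ points $o_j$;*

*(iii) any set of points $o_j$ with pairwise squared distances above $q_{L+1}$ has size at most $h$.*

*Then $N=O(1+|W|^{L/(L+1)})$.*

*Proof.* We first bound what one witness can exclude. Let $1\le\ell\le L$ and $d(y,o)\le1$. Let $F$ be a set of points that are farther than $\alpha$ from $y$, have squared distance at most $q_{\ell+1}$ from $o$, and have pairwise squared distances above $q_\ell$. With $g$ and $v$ the centroid and variance of $F$, equations (2) and (3) give
$$\alpha^2<d(y,g)^2+v\le(1+d(o,g))^2+v\le1+q_{\ell+1}+2\sqrt{q_{\ell+1}-(1-1/|F|)\,q_\ell/2}.$$
By (1), the right side tends to $\beta^2<\alpha^2$ as $|F|\to\infty$. Hence $|F|\le h'$ for a constant $h'=h'(\alpha,\beta,L)$.

Assume $N\ge2$ and let $b=2h|W|/N$. Conditions (i) and (ii) give $N-1\le h|W|$, so $b\ge1$. By (ii), at least $N/2$ indices $j$ satisfy $|W\cap B(o_j,1)|\le b$. Keep only these indices.

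Let $f_\ell$ be the maximum, over kept $j$, of the number of kept $i\le j$ with $d(o_i,o_j)^2\le q_\ell$. By (i), distinct points are more than $\alpha-1>\sqrt{q_1}$ apart, so $f_1=1$.

To bound $f_{\ell+1}$, fix $j$ and scan the kept $i<j$ with $d(o_i,o_j)^2\le q_{\ell+1}$ in decreasing order. Select $o_i$ if its squared distance from every point selected so far exceeds $q_\ell$. Each selected point is farther than $\alpha$ from one of the at most $b$ points of $W\cap B(o_j,1)$. So at most $h'b$ points are selected. Each scanned point is within squared distance $q_\ell$ of a selected point whose index is at least its own. Therefore
$$f_{\ell+1}\le1+h'bf_\ell,\qquad\text{and so}\qquad f_{L+1}=O(b^L).$$

Finally, scan all kept indices in the same way, with threshold $q_{L+1}$. By (iii), at most $h$ points are selected. Thus $N/2\le hf_{L+1}=O((|W|/N)^L)$, which is the claim. □

**One Center.** Start with $C=\emptyset$. While some scenario $(D,\{o\})$ is not $\alpha$-handled by $C$, add $o$ to $C$. Each step adds a new point, so the process ends with all scenarios handled. This greedy rule attains every step of the staircase.

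**Theorem 4.3.** *For fixed $\alpha>(2+\sqrt{10})/3$, we have $s_\alpha(1,z)=O(z^2)$. For fixed $L\ge1$ and $\alpha>\alpha_{L+1}$, we have $s_\alpha(1,z)=O(z^{2-1/(L+1)})$.*

*Proof.* Let $(D_j,\{o_j\})$ be the scenario used in step $j$. Join $i<j$ by an edge if $o_i\in D_j$. Each index has at most $z$ earlier neighbors, so this graph has a proper coloring with $z+1$ colors. Renumber a largest color class as $1,\dots,N$, preserving the order. Then $|C|\le(z+1)N$.

For $i<j$, the point $o_i$ survives $D_j$, so $d(o_i,o_j)\le1$. Since $o_i$ did not handle scenario $j$, some $y_{ij}\in X\setminus D_j$ has $d(y_{ij},o_i)>\alpha$. This point also has $d(y_{ij},o_j)\le1$. The set $W$ of all $y_{ij}$ thus satisfies condition (i) of Lemma 4.2.

For condition (ii), let $F$ be the set of points of the sequence within distance 1 of $y_{ij}$. Then $F\subseteq B(y_{ij},1)\cap B(o_i,1)$. By (2), both $y_{ij}$ and $o_i$ are within $\sqrt{1-v}$ of the centroid of $F$, where $v$ is its variance. The points of $F$ are more than $\alpha-1$ apart, so (3) gives
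$$\alpha^2<4(1-v)\le4-2(1-1/|F|)(\alpha-1)^2.$$
For $\alpha>(2+\sqrt{10})/3$, we have $\alpha^2+2(\alpha-1)^2>4$. Hence $|F|\le h$ for a constant $h=h(\alpha)$.

We may assume $N>h$. Each $y\in W$ is then farther than 1 from one of $o_1,\dots,o_{h+1}$, so it lies in $D_1\cup\dots\cup D_{h+1}$. Thus $|W|\le(h+1)z$, and $N\le1+h|W|=O(z)$ proves the first bound.

For the second, take $\beta=\alpha_{L+1}$. Then $q_{L+1}(\beta)=1$, so condition (iii) holds as well. Lemma 4.2 gives $N=O(z^{L/(L+1)})$. □

The restriction to $k=1$ cannot simply be dropped. Take orthonormal vectors $e_1,\dots,e_N,f$, with $N=\lfloor z/6\rfloor\ge2$. For each $j$, let $X$ contain $\lfloor z/2\rfloor+1$ copies of $c_j=3e_j/\sqrt{10}$, together with
$$p_j=-e_j/\sqrt{10},\qquad y_j^\pm=c_j+0.36\,e_j\pm\sqrt{1-0.36^2}\,f.$$
Delete all $p_i,y_i^\pm$ with $i\ne j$, and all copies of $c_j$ but one, $x$. Then $\{x,p_j\}$ has cost 1. Each of $y_j^\pm$ is farther than $1.86$ from every other surviving point except $x$. So two centers of cost at most $1.86$ must include $x$. This gives $s_{1.86}(2,z)=\Omega(z^2)$, whereas $s_{1.86}(1,z)=\Theta(z^{5/3})$.

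**Several Centers.** For $k>1$, we first confine the relevant witnesses to a small set. For $P\subseteq X$, let $B(m_P,\sigma_P)$ be its minimum enclosing ball. Given $\eta\in(0,1]$, a point $x$ *owns* $P$ if
$$d(x,m_P)^2+\sigma_P^2\le1+\eta.$$
In that case $d(x,m_P)+\sigma_P\le\sqrt{2+2\eta}$, so $P\subseteq B(x,\sqrt{2+2\eta})$.

**Lemma 4.4.** *Every $Y\subseteq X$ can be partitioned into an exceptional set $H$ with $|H|\le z(2k)^{O(1/\eta^2)}$ and at most $(2k)^{O(1/\eta^2)}$ pieces $P$ with $\sigma_P\le1$, such that in every scenario $(D,S)$, every piece is owned by a center in $S$.*

*Proof.* To *split* a set $P$ by a scenario $(D,S)$, move $P\cap D$ to $H$ and divide the rest by nearest center in $S$, discarding empty parts. First split $Y$ by any scenario. Then, as long as some piece $P$ has no owner in some scenario, split $P$ by that scenario.

In such a split, the part assigned to a center $o$ lies in $B(m_P,\sigma_P)\cap B(o,1)$, where $1+\eta-\sigma_P^2<d(o,m_P)^2\le4$. By (4) with $\lambda=\eta/8$, its squared radius is at most
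$$\sigma_P^2-\lambda\eta+4\lambda^2=\sigma_P^2-\eta^2/16.$$
The splitting tree thus has depth $O(1/\eta^2)$. Each split creates at most $k$ pieces and adds at most $z$ points to $H$. □

The next construction stores alternatives only for centers in sets of radius about $1/\sqrt2$. Every other center is close enough to one of these that it can be dropped or replaced by an exceptional point.

**Theorem 4.5.** *For fixed $k$ and fixed $\alpha>\sqrt{2+\sqrt3}$, we have $s_\alpha(k,z)=O(z^{3/2})$.*

*Proof.* Choose $\eta\in(0,0.01]$ with $\alpha^2\ge(1+\eta)(2+\sqrt3)$, and let $\rho=\sqrt{(1+\eta)/2}$.

*Phase 1.* Apply Lemma 4.4 to $X$, obtaining a family $\mathcal P$ of pieces. Group the points of $X$ by which pieces of $\mathcal P$ they own. Apply the lemma again to each group, and let $\mathcal Q$ be the family of all the new pieces. Let $H$ be the union of all exceptional sets. Then $|H|=O(z)$ and $|\mathcal P|+|\mathcal Q|=O(1)$.

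Put two points of $X\setminus H$ in the same *class* if they lie in the same piece of $\mathcal Q$ and own the same pieces of $\mathcal P\cup\mathcal Q$. There are $O(1)$ classes. A class is *narrow* if it lies in a ball of radius $\rho$. Say that $c$ *serves* $o$ if $H\cap B(o,1)\subseteq B(c,\alpha)$.

In each narrow class, build a sequence by repeatedly appending a point that no earlier point of the sequence serves, until none is left. Remove this sequence from the class and repeat, for $z+1$ rounds in total. Let $C$ consist of $H$ and all these sequences. Each point of a narrow class is then either in $C$ or served by $z+1$ points of $C$ from its class.

*Size.* Consider one sequence $o_1,\dots,o_N$, inside a ball $B(m,\rho)$. Let $W$ be the set of points of $H$ that are farther than $\alpha$ from some $o_i$. We check the conditions of Lemma 4.2 with $L=1$ and $\beta=1.9$. Condition (i) holds by construction.

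Since $\sqrt{2+\sqrt3}=(\sqrt3+1)/\sqrt2$, each $y\in W$ has $d(y,m)>\alpha-\rho\ge\sqrt3\rho$. By (4) with $\lambda=1/3$, the set $B(m,\rho)\cap B(y,1)$ lies in a ball of squared radius $1/3$. The points $o_i$ have pairwise squared distances above $(\alpha-1)^2>2/3$, so (3) gives condition (ii) for a constant $h$. Similarly, $q_2(1.9)>1.02>2\rho^2$ gives condition (iii). Hence $N=O(\sqrt z)$ and $|C|=O(z^{3/2})$.

*Phase 2.* Fix a scenario $(D,S)$. Call a center $o\in S$ *regular* if it lies in $H$ or in a narrow class. Keep such a center if it is in $C$. Otherwise, replace it by a point of $C\setminus D$ in its class that serves it. In both cases, the resulting center serves $o$ and owns the same pieces as $o$.

Now let $o\in S$ be irregular, and let $Q\in\mathcal Q$ contain it. Then $\sigma_Q>\rho$. All owners of $Q$ lie in $B(m_Q,\rho)$, so each is in $H$ or in a narrow class. Some center of $S$ owns $Q$, and that center is therefore regular. Its replacement $c$ owns $Q$ too, so
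$$d(c,m_Q)\le\rho\qquad\text{and}\qquad d(c,o)^2\le2+2\eta.$$

First, $c$ covers every $P\in\mathcal P$ that $o$ owns. Indeed, all points of $Q$ own $P$, so $Q\subseteq B(m_P,\sqrt{1+\eta-\sigma_P^2})$. By (5),
$$d(m_P,m_Q)^2+\sigma_P^2\le1+\eta-\sigma_Q^2<\rho^2.$$
Hence $d(c,m_P)+\sigma_P\le(1+\sqrt2)\rho<\alpha$.

Second, the set $A=B(o,1)\setminus B(c,\alpha)$ has diameter at most $\alpha$. Suppose that $y,y'\in A$ have $d(y,y')>\alpha$. The weighted form of (2) and (3) states that
$$\sum_{i<j}w_iw_j\,d(x_i,x_j)^2\le\Big(\sum_iw_i\Big)\sum_iw_i\,d(x_i,o)^2.$$
Apply it to $y,y',c$ with weights $1,1,w$, where $w=(\sqrt3-1)/2$. This gives
$$\sqrt3\,\alpha^2<(2+w)(2+2w)(1+\eta)=\sqrt3\,(2+\sqrt3)(1+\eta),$$
contradicting the choice of $\eta$. So replace $o$ by any point of $A\cap(H\setminus D)$, or drop it if there is none. Every point of $(H\setminus D)\cap B(o,1)$ is then within $\alpha$ of $c$ or of this replacement.

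We have chosen at most $k$ centers from $C\setminus D$. Every point of $H\setminus D$ is within 1 of $S$, and every piece of $\mathcal P$ has an owner in $S$. So the new centers cover $H\setminus D$ and all pieces of $\mathcal P$ within distance $\alpha$. These sets together contain $X\setminus D$. □

**Approaching Factor $\sqrt2$.** The last construction groups centers by their distances to a reference set. It uses a margin argument in the spirit of the perceptron bound [14].

**Lemma 4.6.** *Let $K$ be a finite subset of a unit ball, let $Y$ be a finite set, and let $\gamma\in(0,1]$. Then $K$ can be partitioned into at most $(3/\gamma)(2|Y|+1)^{576/\gamma^2}$ classes such that*
$$d(y,c)^2\le d(y,o)^2+\gamma$$
*whenever $o$ and $c$ are in the same class and $y\in Y\cap B(o,2)$.*

*Proof.* We recurse on a set inside a ball $B(m,\sigma)$ with $\sigma\le1$. For each $y\in Y\cap B(m,3)$ and each sign, split off the remaining points $x$ with $\pm\langle y-m,x-m\rangle>\gamma/8$, and recurse on them. Such a part satisfies $\langle u,x-m\rangle>\gamma/24$ for a unit vector $u$. So it lies in the ball with center $m+\gamma u/24$ and squared radius $\sigma^2-\gamma^2/576$. The recursion therefore has depth at most $576/\gamma^2$ and branching at most $2|Y|$.

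Divide the points that are not split off into at most $3/\gamma$ classes, within each of which $d(x,m)^2$ varies by at most $\gamma/2$. Let $o$ and $c$ share such a class, and let $y\in Y\cap B(o,2)$. Then $y\in B(m,3)$, so
$$d(y,c)^2-d(y,o)^2=d(c,m)^2-d(o,m)^2+2\langle y-m,o-c\rangle\le\gamma/2+\gamma/2.\qquad\square$$

**Theorem 4.7.** *For all $k,z$ and $\varepsilon\in(0,1/2]$, we have $s_{\sqrt2+\varepsilon}(k,z)\le(2k)^{O(1/\varepsilon^4)}z^{O(1)}$, with absolute constants.*

*Proof.* Apply Lemma 4.4 to $X$ with $\eta=\varepsilon/4$. Apply Lemma 4.6 to each piece twice: once with $Y=H$ and $\gamma=1$, and once with $Y$ the set of all ball centers $m_P$ and $\gamma=\eta$. Let $C$ contain $H$ and $z+1$ points from each class of the common refinement, or the whole class if it is smaller. Then $|C|\le(2k)^{O(1/\varepsilon^4)}z^{O(1)}$.

In a scenario $(D,S)$, keep each center $o$ that is in $C$, and replace each other one by a point of $C\setminus D$ from its class. Let $c$ be the resulting center. Every $y\in H\cap B(o,1)$ has $d(y,c)^2\le2$. Every piece $P$ owned by $o$ has $d(c,m_P)^2+\sigma_P^2\le1+2\eta$, and so $d(c,m_P)+\sigma_P\le\sqrt{2+4\eta}\le\sqrt2+\varepsilon/2$. Thus $C$ handles all scenarios with factor $\sqrt2+\varepsilon/2$. Lemma 4.1 completes the proof, using $O(1/\varepsilon)$ scales. □

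**Phase 2 Without the Data.** Definition 2.1 asks only that a good solution exist in $C\setminus D$. In all three constructions, it can also be found without $X$. For each scale, record the set $H$ and the balls of the pieces from the application of Lemma 4.4 to $X$. The number of balls does not depend on $z$. For Theorem 4.3, take $\eta=0.01$ and add the $O(z)$ points of $H$ to $C$; every greedily stored center at that scale owns every piece.

The cost of a solution $S'$ is at most the larger of $\max_{y\in H\setminus D}d(y,S')$ and $\max_P(d(m_P,S')+\sigma_P)$, and the arguments above bound this estimate at the relevant scale. The cost is also at most $2r+\max_{x\in C_0\setminus D}d(x,S')$. When $\mathtt{OPT}_D\ge10r$, this second estimate is at most $1.4\,\mathtt{OPT}_D$ for the solution in Lemma 4.1. An exhaustive search in $C\setminus D$ for the solution with the smallest estimate therefore achieves factor $\alpha$.

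## 5 Conclusion

For Euclidean data of unbounded dimension and the post-deletion benchmark, deletion-robust $k$-center coresets can beat factor 2, but never with $O(kz)$ points in the worst case. Polynomial size is possible exactly above factor $\sqrt2$. We determined the optimal dependence on $z$ for every fixed $k$ when $\sqrt{2+\sqrt3}<\alpha<2$, and for $k=1$ when $(2+\sqrt{10})/3<\alpha<2$.

Three questions remain open. What is the staircase for $k\ge2$, given that it differs from the one for $k=1$ at $\alpha=1.86$? What is the limiting exponent of $z$ as $\alpha$ decreases to $\sqrt2$, which we have shown to be finite and at least 3? What is the optimal joint dependence on $k$ and $z$?
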